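# Exact Conditions on the Absence of Spurious Local Minima for Rank-1 Robust Principal Component Analysis without Sign Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks when the non-negativity constraint can be removed from the factorized $\ell_1$ formulation of rank-1 robust principal component analysis (RPCA). We determine all connected sparsity graphs on which the noiseless problem stays free of spurious local minima for every ground truth with nonzero entries. For the asymmetric problem, they are the graphs in which every cycle of length at least six has at least two chords. The same answer holds for every $\ell_q$ loss, and for least-squares completion of block-sampled matrices of any rank. For the regularized symmetric problem, they are the graphs whose adjacency matrix has exactly one positive eigenvalue. We then show that failure is typical for the $\ell_1$ loss. If a random well-conditioned $m\times n$ matrix of rank one, with $\log n\ll m\ll n/\log n$, is sampled at any fixed rate $p<1$, then with high probability there are at least $2^{m-o(m)}$ spurious local minima.

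## 1 Introduction

The goal of RPCA is to recover a low-rank matrix from measurements that may be incomplete or grossly wrong [2]. In the rank-1 case, the entries of $X=u^*v^{*\top}+S$ are observed on a set $\Omega$, where $S$ is sparse, and a natural estimator minimizes

$$\sum_{(i,j)\in\Omega}|u_iv_j-X_{ij}|. \tag{1}$$

This function is neither convex nor smooth, so it could have *spurious* local minima, meaning local minima that are not global. Fattahi and Sojoudi ruled them out under a sign constraint. Their noiseless result requires almost nothing of $\Omega$.

**Theorem 1 (Informal, [1]).** *Suppose that $S=0$, that $u^*,v^*>0$, and that $\Omega$ forms a connected bipartite graph. Then (1), with a term balancing the norms of $u$ and $v$, has no spurious local minimum over $u,v\ge0$.*

Since rows and columns can be multiplied by $-1$, the constraint amounts to knowing the signs of the true components. Two results suggest that this knowledge is only a convenience. It is unnecessary when all entries are observed [3, 4]. It is also unnecessary under random sampling, if (1) is replaced by a regularized squared loss [6]. This leads to the following question: *For which measurement sets can the sign constraint be dropped?*

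### 1.1 Why the Known Arguments Do Not Apply

In the positive orthant, there is a direction along which no residual grows to first order, so the sizes of the entries play no role. With mixed signs, a product of the wrong sign can be repaired only by moving one of its factors through zero. This damages the other residuals in that row or column. Whether such a barrier can trap a point depends on how the cycles of the graph overlap. The Hessian arguments used for smooth losses are also unavailable, and we will see that their conclusion is false for (1).

## 2 Contributions

Throughout, $S=0$ and the true components have nonzero entries of arbitrary sign. For $q\ge1$, we study the asymmetric problem

$$\min_{u\in\mathbb R^m,\,v\in\mathbb R^n}\ \sum_{(i,j)\in\Omega}|u_iv_j-u_i^*v_j^*|^q \tag{A}$$

and the regularized symmetric problem

$$\min_{u\in\mathbb R^n}\ \sum_{(i,j)\in\Omega}|u_iu_j-u_i^*u_j^*|^q+\lambda\sum_i(|u_i|-\beta)_+^4 . \tag{S}$$

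In (S), the set $\Omega$ is symmetric, $\lambda,\beta>0$ are fixed, and $0<|u_i^*|\le\beta$. The regularizer is that of [1], extended evenly to negative values.

**Definition 1.** The *sparsity graph* $\mathcal G$ has an edge for each observed entry. For (A), it is bipartite, with a vertex for each row and each column. For (S), it has $n$ vertices and may have loops. We assume that it is connected and has an edge.

**Definition 2.** A bipartite graph is *doubly chordal* if every cycle of length at least six has at least two chords. Equivalently, it has no induced cycle of length at least six and no induced *domino* (a 6-cycle with exactly one chord).

**Theorem 2 (Informal, Deterministic Characterization).** *For each $q\ge1$:*

1. *(A) is free of spurious local minima for every ground truth if and only if $\mathcal G$ is doubly chordal.*
2. *(S) is free of spurious local minima for every ground truth if and only if the adjacency matrix of $\mathcal G$ has exactly one positive eigenvalue.*

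Trees are doubly chordal. So are staircase patterns, in which the observed sets of the rows are nested. If $m,n\ge3$, one missing entry never creates a spurious local minimum in (A), whereas two missing entries in different rows and columns can. Section 7 extends the first statement to every rank for the squared loss.

The counterexamples behind Theorem 2 have entries of very different sizes. For $q=1$, no such choice is needed.

**Theorem 3 (Informal, Random Sampling).** *Suppose that $\log n\ll m\ll n/\log n$, that the true components are random with bounded condition number, and that each entry is observed with a fixed probability $p\in(0,1)$. With high probability, (1) has at least $2^mn^{-6}$ spurious local minima, all nearly orthogonal to the truth.*

In this regime, the spurious minima disappear if the signs are imposed [1], if $p=1$ [4], or if the regularized squared loss is used [6]. Without these changes, there are exponentially many, even with 99.9% of the entries observed and none corrupted.

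## 3 Related Work

**Non-smooth landscapes:** The fully observed rank-1 problem is analyzed in [3, 4, 5], and the local optimality of the true factors under sparse corruption in [17]. Wang, Díaz, and Jiang [8] used a second moment argument to show that robust phase retrieval, in any fixed dimension $d\ge4$, has spurious local minima with asymptotic probability at least $0.136$. They conjectured a similar phenomenon for other non-smooth low-rank problems. Theorem 3 establishes it for matrix completion, with growing dimensions and probability tending to one.

**Deterministic measurement sets:** The work closest to Theorem 2 is that of Yalcin, Zhang, Lavaei, and Sojoudi [7] on smooth symmetric completion. They construct spurious minima when a maximal independent set carries loops, and they show that a block star pattern has none. Our counterexamples borrow their idea of making some true entries much smaller than others. We are not aware of an earlier condition on the graph that is both necessary and sufficient.

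**Related graph structures:** Connected doubly chordal bipartite graphs are the bipartite distance-hereditary graphs of Bandelt and Mulder [9]. Wu [10] proved that the Kuramoto energy has no spurious local minimum on connected distance-hereditary graphs, which is a sufficiency result for a different objective. Coons and Sullivant [11] showed that double chordality characterizes the two-way quasi-independence models with a rational maximum likelihood estimator. The minima in Theorem 3 are weighted analogs of *friendly partitions*, in which every vertex has most of its neighbors on its own side [12].

## 4 Preliminaries

Let $w$ denote $(u,v)$ for (A) and $u$ for (S). Put $t_i=w_i/w_i^*$ and $a_i=|w_i^*|^q$. Let $W_{ij}=a_ia_j$ if $i\sim j$ in $\mathcal G$, and $W_{ij}=0$ otherwise. Up to a constant factor, both objectives become

$$F(t)=\sum_{i,j}W_{ij}|t_it_j-1|^q+R(t), \tag{2}$$

where $R$ is zero for (A) and is the regularizer for (S). A local minimum is spurious exactly when $F>0$.

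We will use the following observation, familiar from linear networks [13]: a point that is sufficiently close to a local minimum, and has no larger value, is itself a local minimum.

**Lemma 1.** *At a local minimum of $F$, every vertex has a neighbor $j$ with $t_j\ne0$.*

*Proof.* Suppose that $t$ vanishes on all neighbors of $i$. If $i$ has a loop, then $t_i=0$, and increasing $t_i$ lowers $F$. Otherwise, $t_i$ can be changed slightly without raising $F$, which gives another local minimum. For a neighbor $j$ of $i$, the derivative $\partial F/\partial t_j=-2q(Wt)_j$ exists and must vanish at both points. This is impossible, since it changes with $t_i$. ∎

A vertex is *pendant* if it has degree one. Two vertices are *twins* if they have the same neighbors.

**Lemma 2 ([9]).** *A connected doubly chordal bipartite graph with at least two vertices has a pendant vertex or a pair of twins.*

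**Notation:** We write $f\gtrsim g$ if $f\ge cg$ for a constant $c>0$. In Section 6 and its appendices, constants and $o(\cdot)$ terms are deterministic and uniform over rows, columns, sign vectors, and scale parameters. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

## 5 Base Case: Arbitrary Sparsity Graphs

**Asymmetric case:** We begin with the formal version of the first part of Theorem 2.

**Theorem 4.** *Fix $q\ge1$. Problem (A) has no spurious local minimum for all $u^*,v^*$ with nonzero entries if and only if $\mathcal G$ is doubly chordal.*

Necessity follows from the next lemma, whose matrix form will be used in Section 7.

**Lemma 3.** *Suppose that the connected bipartite graph $\mathcal G$ is not doubly chordal, and that $r=1$ or $q=2$. Then there are weights $a_i>0$ for which*

$$H(T)=\sum_{\{i,j\}\in E(\mathcal G)}a_ia_j\|T_iT_j^\top-I\|_F^q,\qquad T_i\in\mathbb R^{r\times r},$$

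*has a local minimum with positive value.*

*Proof.* See Appendix A. ∎

**Proof of Theorem 4:** Only sufficiency remains. We show by induction on the number of vertices that $F(t)=0$ at every local minimum $t$, for all positive weights. This is trivial for one vertex. Deleting a pendant vertex or a twin preserves connectedness and double chordality. By Lemma 2, it is enough in each case below to produce a local minimum of the same value on the smaller graph.

1. *Vertex $l$ is pendant, with neighbor $k$.* Lemma 1 gives $t_k\neq0$, and optimality in $t_l$ gives $t_l=1/t_k$. This identity can be maintained under any small perturbation of the other coordinates. Hence deleting $t_l$ gives a local minimum on $\mathcal G-l$ with the same value.

2. *Vertices $i,i'$ are twins.* Let $\tilde F$ be the objective on $\mathcal G-i'$, with weight $a_i+a_{i'}$ at $i$. If $t_i=t_{i'}$, restricting $F$ to the subspace where these coordinates agree gives a local minimum of $\tilde F$.

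   Suppose that $t_i\ne t_{i'}$. Both numbers minimize the convex function $\tau\mapsto\sum_{j\sim i}a_j|\tau t_j-1|^q$, which is therefore constant between them. By Lemma 1, this forces $q=1$. Moreover, no $\tau t_j-1$ vanishes strictly between them, since that would create a kink. Move $t_i$ and $t_{i'}$ slightly toward each other. The result is a local minimum of the same value, near which $t_it_j-1$ and $t_{i'}t_j-1$ have the same strict sign for each $j\sim i$. Thus $F=\tilde F\circ\pi$ locally, where $\pi$ replaces $(t_i,t_{i'})$ by $(a_it_i+a_{i'}t_{i'})/(a_i+a_{i'})$. Since $\pi$ is an open map, the image of this point is a local minimum of $\tilde F$. ∎

**Symmetric case:** Next, we consider the regularized problem.

**Theorem 5.** *Fix $q\ge1$ and $\lambda,\beta>0$. The following statements are equivalent:*

1. *Problem (S) has no spurious local minimum whenever $0<|u_i^*|\le\beta$ for all $i$;*
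2. *The unobserved entries form a possibly empty union of blocks $V_l\times V_l$, where the sets $V_l$ are disjoint;*
3. *The adjacency matrix of $\mathcal G$ has exactly one positive eigenvalue.*

*Proof.* **(2 ⇒ 3)** The adjacency matrix equals $\mathbf 1\mathbf 1^\top-\sum_l\mathbf 1_{V_l}\mathbf 1_{V_l}^\top$, so it has at most one positive eigenvalue. It has at least one because its entries have a positive sum.

**(3 ⇒ 1)** The matrix $W$ is congruent to the adjacency matrix, so it is not positive definite on any plane. The function $\psi(z)=|z-1|^q-1+qz$ is convex, with $\psi(0)=\psi'(0)=0$. Therefore,

$$F(t)=\mathbf 1^\top W\mathbf 1-q\,t^\top Wt+\Psi(t),\qquad \Psi(t)=\sum_{i,j}W_{ij}\psi(t_it_j)+R(t),$$

and $\Psi$ does not increase when coordinates are shrunk toward zero.

Let $t=x-y$ be a local minimum, split into its positive and negative parts. Comparison with $(1-\epsilon)x-y$ and $x-(1-\epsilon)y$ gives, for small $\epsilon>0$,

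$$2(x^\top Wx-x^\top Wy)\ge\epsilon\,x^\top Wx,\qquad 2(y^\top Wy-x^\top Wy)\ge\epsilon\,y^\top Wy .$$

If $x^\top Wy>0$, both $x^\top Wx$ and $y^\top Wy$ exceed it, making $W$ positive definite on the span of $x$ and $y$. Hence $x^\top Wy=0$. For the same reason, $x^\top Wx$ and $y^\top Wy$ cannot both be positive. Replacing $t$ by $-t$ if necessary, assume that $y^\top Wy=0$.

Now $t$ vanishes on all neighbors of the support of $y$, so Lemma 1 gives $y=0$. If some $t_j=0$, the same lemma gives $\partial F/\partial t_j=-2q(Wt)_j<0$. Thus $t>0$. Finally, replacing each $t_i$ by $t_i^{1-\epsilon}$ lowers every nonzero term of $F$ and keeps the others at zero. This includes the regularizer, because $|u_i^*|\le\beta$. Hence $F(t)=0$.

**(1 ⇒ 2)** If Statement 2 fails, non-adjacency is not transitive. There are then vertices with $i\not\sim j$, $j\not\sim k$, and $i\sim k$, where possibly $i=k$. Choose a neighbor $l$ of $j$, taking $l=j$ if $j$ has a loop. The sets $\{i,k\}$ and $\{j,l\}$ are disjoint.

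For large $L$, put $a_i=a_k=1$. Put $a_j=1$ if $l=j$, and $(a_j,a_l)=(L,1/L)$ otherwise. Give all other vertices weight $L^{-2}$. The point equal to $-1$ on $\{j,l\}$ and to $1$ elsewhere has loss $O(1/L)$. On the boundary of $\{t_i\ge0,\ t_j\le0\}$, the loss is at least $1$, since $W_{ik}=W_{jl}=1$.

Scaling all weights to ensure $|u_h^*|\le\beta$ for every $h$ preserves this comparison, and $R$ vanishes at the chosen point. Since $F$ is coercive, it attains its minimum over the region, and does so in the interior. There $t_i>0>t_j$, so connectedness implies $F>0$. ∎

**Remark 1.** A connected bipartite graph satisfies Statement 2 only if it is complete. Thus the regularizer can *create* spurious local minima on every incomplete doubly chordal graph. Without it, the last construction still gives a component of a sublevel set that contains no global minimum, and descent within it may escape to infinity (see [14]). Theorem 4 is therefore not a convergence guarantee for local search.

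## 6 Extension to Random Sampling

In this section, $q=1$, and $A\in\{0,1\}^{m\times n}$ is the indicator matrix of $\Omega$.

**Asymmetric case:** The formal version of Theorem 3 is as follows.

**Theorem 6.** *Fix $p\in(0,1)$ and $\kappa>1$. Suppose that*

- *i. $m,n\to\infty$, with $\log n=o(m)$ and $m\log n=o(n)$;*
- *ii. the magnitudes $|u_i^*|$ and $|v_j^*|$ are independent and uniform on $[1,\kappa]$;*
- *iii. each entry is observed with probability $p$, independently of everything else.*

*With probability tending to one, (A) has at least $2^mn^{-6}$ spurious local minima with distinct products $uv^\top$, each having the following properties:*

1. *It is strict, up to the scaling $(u,v)\mapsto(cu,v/c)$;*
2. *$|u_i|=(1+o(1))|u_i^*|$ and $|v_j|=(1+o(1))|v_j^*|$ for all $i,j$;*
3. *$\langle uv^\top,X\rangle=o(\|X\|_F^2)$.*

By Property 2, these minima survive any penalty that acts only on entries exceeding their true magnitudes by a fixed factor. After rescaling, they also survive a balancing term.

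Changing signs, assume that $u^*=a>0$ and $v^*=b>0$. For a point $(u,v)$, define the *margins*

$$\rho_i=u_i(Av)_i,\qquad\gamma_j=v_j(A^\top u)_j .$$

A margin is positive when the row or column has more weight on its own sign than on the opposite sign. Call $A$ *regular* if $\|A-p\mathbf 1\mathbf 1^\top\|=O(\sqrt n)$, all row sums are at least $pn/2$, and all column sums are at least $pm/2$. This holds with probability tending to one, by [15, Theorem 4.4.5] and Chernoff's bound.

**Lemma 4.** *Let $n\ge m\to\infty$, and let $A$ be regular. Suppose that all $|u_i|,|v_j|$ lie between two positive constants, that $u_iv_j=X_{ij}$ whenever $u_iv_j>0$, and that*

- *i. $\sum_{u_i>0}\rho_i=\sum_{v_j>0}\gamma_j$;*
- *ii. $\sum_iu_i=O(\sqrt m)$ and $\sum_jv_j=O(n/\sqrt m)$;*
- *iii. $\rho_i\gtrsim n/\sqrt m$ for all $i$, $\gamma_j>0$ for all $j$, and $\gamma_j\ge m^{1/4}$ for all but $o(n)$ indices $j$.*

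*Then, for large $m$, the point $(u,v)$ is a spurious local minimum, strict up to scaling.*

*Proof.* See Appendix B. ∎

To find such points, we choose the signs of the rows and a relative scale $s$, and let each column take its preferred sign. Set

$$\epsilon=\Big(\frac{\log n}{m}\Big)^{1/4},\qquad\delta=n^{-5},\qquad\mu=\frac p2\sum_ia_i,\qquad\mathcal S=\Big\{s:|s-1|\le\frac{2\epsilon}{\sqrt m}\Big\}.$$

Call $x\in\{\pm1\}^m$ *balanced* if $|\sum_ix_ia_i|\le\kappa$ and $|\sum_ix_ia_i^2|\le\epsilon m$. Define

$$P_j=\sum_{x_i=1}A_{ij}a_i,\qquad N_j=\sum_{x_i=-1}A_{ij}a_i .$$

Let $y_j(s)=1$ if $sP_j>N_j$, and $y_j(s)=-1$ otherwise. The candidate point is

$$u_i=\begin{cases}sa_i&x_i=1\\-a_i&x_i=-1,\end{cases}\qquad v_j=\begin{cases}b_j/s&y_j(s)=1\\-b_j&y_j(s)=-1.\end{cases} \tag{3}$$

The difficulty is Condition i of Lemma 4. It is an exact equation in $s$ whose two sides jump whenever a column changes sign, so it need not have a solution. We will show that it has one for at least an inverse polynomial fraction of the sign vectors.

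**Lemma 5.** *There is a set $\mathcal X$ of balanced vectors, determined by $(A,a)$, for which the following statements hold with probability tending to one:*

1. *$|\mathcal X|\ge2^m/(3m)$, and every $x\in\mathcal X$ satisfies:*
   - *(a) $P_j,N_j=\mu(1+O(\epsilon^2))$ for all $j$;*
   - *(b) $|P_j-N_j|>3\kappa\epsilon\sqrt m$ for all but $o(n)$ indices $j$;*
   - *(c) $\pm\sum_jy_j(1\pm\epsilon/\sqrt m)\gtrsim\epsilon n$;*
   - *(d) the breakpoints $N_j/P_j$ are pairwise more than $3\delta$ apart.*
2. *All but at most $4^mn^{-9}$ pairs $(x,x')\in\mathcal X^2$ satisfy $\sum_jy_j(1)y_j'(1)=o(n)$.*
3. *All but at most $2^mn^{-9}$ vectors in $\mathcal X$ satisfy, for every $i$ and every $s\in\mathcal S$,*

$$x_i\sum_j(A_{ij}-p)b_jy_j(s)\gtrsim\frac n{\sqrt m},\qquad\sum_jb_jy_j(s)\big(\min\{P_j,N_j\}-\mu\big)=o(n\sqrt m). \tag{4}$$

*Proof.* See Appendix C. ∎

**Lemma 6.** *Let $\pi_0=2\delta/\sqrt{2\pi\operatorname{Var}(b_1)}$. Suppose that $\theta$ is a fixed unit vector with $|\theta_j|=(1+o(1))/\sqrt n$ and $\sum_j\theta_j=o(1)$. Then $|\langle\theta,b\rangle|\le\delta$ has probability $(1+o(1))\pi_0$. For two such vectors with inner product $o(1)$, both events hold with probability $(1+o(1))\pi_0^2$.*

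*Proof.* See Appendix D. ∎

**Proof of Theorem 6:** Condition on $(A,a)$ such that $A$ is regular and Statements 1 and 2 of Lemma 5 hold.

*Step 1: Locating the scale.* Fix $x\in\mathcal X$. For the point (3), the difference between the two sides of Condition i is

$$\Phi(s)=\sum_jb_jc_j(s),\qquad c_j(s)=\begin{cases}N_j/s&y_j(s)=1\\-sP_j&y_j(s)=-1.\end{cases}$$

By (a), $c_j(s)=\mu(y_j(s)+O(\epsilon^2))$ on $\mathcal S$. By (c), the sum $\sum_jc_j(s)$ is negative at $1-\epsilon/\sqrt m$ and positive at $1+\epsilon/\sqrt m$. It decreases between breakpoints, with slope of order $mn$. By (d), its jumps have size $O(m)$. Hence it crosses zero at some breakpoint $s^*$. Taking the first such breakpoint, put $s_x=s^*+\delta$. Then $\sum_jc_j(s_x)=O(m)$, and $(s_x-\delta,s_x+\delta)\subset\mathcal S$ contains no breakpoint.

The unit vector $\theta_x=c(s_x)/\|c(s_x)\|$ does not depend on $b$, and

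$$\sqrt n\,\theta_{x,j}=y_j(s_x)+o(1),\qquad\sum_j\theta_{x,j}=O(n^{-1/2}). \tag{5}$$

Let $\mathcal E_x$ be the event $|\langle\theta_x,b\rangle|\le\delta$. On this event, $|\Phi(s_x)|=O(m\sqrt n\,\delta)$. Since $-\Phi'\gtrsim mn$ on $(s_x-\delta,s_x+\delta)$, the function $\Phi$ has a zero $s$ in that interval.

*Step 2: Verifying the margins.* Suppose that $\mathcal E_x$ and (4) hold, and take this zero $s$. Because

$$c_j(s)=y_j(s)\min\{P_j,N_j\}+O(\epsilon\sqrt m),$$

the equation $\Phi(s)=0$ and the second part of (4) give $\sum_jb_jy_j(s)=o(n/\sqrt m)$. Also, $v_j=b_jy_j(s)+O(\epsilon/\sqrt m)$. It follows that $\sum_jv_j=o(n/\sqrt m)$ and

$$x_i(Av)_i=x_i\sum_j(A_{ij}-p)b_jy_j(s)+o(n/\sqrt m)\gtrsim n/\sqrt m .$$

Next, $\gamma_j=|v_j|\,|sP_j-N_j|>0$, since $s$ is not a breakpoint. On $\mathcal S$, we have $|(s-1)P_j|\le2\kappa\epsilon\sqrt m$. Thus (b) gives

$$y_j(s)=y_j(1)\quad\text{and}\quad\gamma_j\ge m^{1/4}\quad\text{for all but }o(n)\text{ indices }j, \tag{6}$$

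uniformly on $\mathcal S$. Balancedness gives $\sum_iu_i=O(\sqrt m)$ and $\langle u,a\rangle=o(m)$. Therefore, Lemma 4 applies, and Properties 1–3 hold.

*Step 3: Counting.* Let $Z$ count the events $\mathcal E_x$, $x\in\mathcal X$, that occur. By (5) and (6), every non-exceptional pair in Statement 2 satisfies $\langle\theta_x,\theta_{x'}\rangle=o(1)$. Lemma 6 gives

$$\mathbb EZ=(1+o(1))|\mathcal X|\pi_0,\qquad\mathbb EZ^2\le(1+o(1))|\mathcal X|^2\pi_0^2+2\pi_04^mn^{-9}.$$

The last term is $O(m^2n^{-4})(\mathbb EZ)^2$. By Chebyshev's inequality, $Z\gtrsim2^m/(mn^5)$ with probability tending to one. Discard the vectors that violate (4), and identify $x$ with $-x$. Since $m=o(n)$, at least $2^mn^{-6}$ distinct products remain. ∎

**Symmetric case:** Lemma 4 also turns friendly partitions into spurious minima. Minzer, Sah, and Sawhney [12, Theorem 1.3] show that, with high probability, $G(n,1/2)$ has an equipartition in which every vertex has at least $0.17\sqrt n$ more neighbors on its own side than on the other. Their theorem relies on a computer-checked numerical statement, their Assumption 1.5. Only the following corollary depends on it.

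**Corollary 1.** *Let $u^*\in\{\pm1\}^n$, and observe each unordered pair independently with probability $1/2$. Given [12, Assumption 1.5], problem (S) with $q=1$ has a strict spurious local minimum with probability tending to one.*

*Proof.* Assume that $u^*=\mathbf 1$, and let $x$ be the sign vector of the equipartition. Loops only increase the margins, so Lemma 4 applies to $u=v=x$. Restrict to the subspace $u=v$, and note that the regularizer is non-negative and vanishes at $x$. ∎

## 7 Extension to Rank-$r$

We now consider block sampling, as in [7]. Each vertex $i$ of a connected bipartite graph $\mathcal G$ represents $m_i\ge r$ rows or columns, and each edge represents a fully observed block. The problem is

$$\min_{U_i\in\mathbb R^{m_i\times r}}\ \sum_{\{i,j\}\in E(\mathcal G)}\|U_iU_j^\top-U_i^*U_j^{*\top}\|_F^2 . \tag{B}$$

The analog of having nonzero entries is that each $U_i^*$ has rank $r$.

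**Theorem 7.** *Fix $r\ge1$ and block sizes $m_i\ge r$. Problem (B) has no spurious local minimum for all $U_i^*$ of rank $r$ if and only if $\mathcal G$ is doubly chordal.*

*Proof.* Projecting $U_i$ onto the column space of $U_i^*$ never increases the objective.

For necessity, take the weights of Lemma 3 with $q=2$, and choose $U_i^*$ with $U_i^{*\top}U_i^*=a_iI$. On the subspace $U_i=U_i^*T_i$, the objective equals $H(T)$. By projection, a local minimum on this subspace is a local minimum of (B).

For sufficiency, we first show that $\sum_{j\sim i}U_j^\top U_j$ is invertible at a local minimum, for every $i$. Otherwise, there is $z\ne0$ with $U_jz=0$ for all $j\sim i$. Replacing $U_i$ by $U_i+yz^\top$, for any small $y$, gives another local minimum. It changes the gradient in $U_j$ by

$$2(U_jU_i^\top-U_j^*U_i^{*\top})yz^\top ,$$

which must vanish. Hence $U_jU_i^\top=U_j^*U_i^{*\top}$ has rank $r$, contradicting $U_jz=0$.

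Now use induction and Lemma 2. Stacking two twins into one block leaves the objective unchanged. If $l$ is pendant with neighbor $k$, the normal equations at $k$ give $U_k=U_k^*M$ for some $M$. The invertibility statement at $l$ shows that $M$ is invertible, and optimality at $l$ gives $U_l=U_l^*M^{-\top}$. The pendant block is therefore fitted exactly.

Given any nearby point on $\mathcal G-l$, project its $k$th factor to $U_k^*M'$ and append $U_l^*M'^{-\top}$. This produces a nearby point on $\mathcal G$ with no larger objective. Hence deleting $l$ gives a local minimum of the same value, which is zero by induction. ∎

## 8 Conclusion

We characterized the sparsity graphs on which noiseless rank-1 RPCA needs no sign information, and we extended the asymmetric characterization to least-squares block completion of any rank. Under random sampling, removing the sign constraint from the $\ell_1$ problem creates exponentially many spurious local minima. These results concern the existence of such minima and do not measure their basins of attraction. We leave open the characterization for the unregularized symmetric problem, and the extension of Theorem 6 to square matrices and to $p\to0$.

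## A Proof of Lemma 3

The graph contains a cycle $1,2,\dots,2k$, with $k\ge3$, that is either induced or has $k=3$ and the single chord $\{3,6\}$. We start on these vertices and add the others one at a time, keeping $T_1=I$.

For the objective on the current induced subgraph, call a nonempty bounded open subset $O$ of $\{T:T_1=I\}$ a *trap* if

- (T1) every minimizer over $\bar O$ lies in $O$;
- (T2) on $\bar O$, $\det T_3<0$ and $\sum_{j\in J}a_jT_j$ is invertible for every nonempty set $J$ of current vertices.

*The initial trap.* Put $a_i=L^{\alpha_i}$, where

$$\alpha_1=1,\quad\alpha_2=2,\quad\alpha_3=-2,\quad\alpha_{2k}=-1,\quad\alpha_i=i\ \ (4\le i<2k).$$

The edges $\{2,3\}$ and $\{2k,1\}$ have weight $1$. As $L\to\infty$, the weights of the other cycle edges diverge, and the weight of the chord, if present, tends to zero.

The heavy edges are fitted exactly when $T_2=I$ and, for $i\ge3$, $T_i=B$ for odd $i$ and $T_i=B^{-\top}$ for even $i$, with $B$ invertible. The two unit edges then contribute

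$$\|B-I\|_F^q+\|B^{-1}-I\|_F^q .$$

This function has compact sublevel sets in $\{\det B<0\}$. Let $h$ be its minimum there, and let $\mathcal M$ be the compact set of corresponding configurations. Choose a bounded neighborhood $O$ of $\mathcal M$ on whose closure every $T_i$ is invertible and $\det T_3<0$.

The minimum over $\bar O$ is at most $h+o(1)$. Hence every accumulation point of minimizers, as $L\to\infty$, fits the heavy edges and belongs to $\mathcal M$. This gives (T1) for large $L$. The exponents $\alpha_i$ are distinct, so one invertible term dominates each sum in (T2). Fix $L$ large enough for both properties.

*Adding a vertex.* Take a new vertex whose set $J$ of current neighbors is nonempty. Give it weight $\eta$ and variable $Z$. The objective increases by $\eta\phi(T,Z)$, where

$$\phi(T,Z)=\sum_{j\in J}a_j\|ZT_j^\top-I\|_F^q .$$

This function is coercive in $Z$, uniformly over $T\in\bar O$. Its minimizers in $Z$, as $T$ ranges over $\bar O$, therefore form a compact set. All of them are invertible by (T2). Indeed, for $q=2$, the minimizer is $(\sum_Ja_jT_j)(\sum_Ja_jT_j^\top T_j)^{-1}$. For $r=1$, the derivative at $Z=0$ is $-q\sum_Ja_jT_j\ne0$.

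Let $O'$ be a bounded neighborhood of this set whose closure consists of invertible matrices. The old objective has a strictly larger minimum on $\partial O$ than on $\bar O$. For small $\eta$, every minimizer over $\bar O\times\bar O'$ thus has $T\in O$. Its coordinate $Z$ minimizes $\phi(T,\cdot)$ and lies in $O'$. Property (T2) also persists for small $\eta$, by compactness. Hence $O\times O'$ is a trap.

After all vertices have been added, we obtain a local minimum subject to $T_1=I$. Any nearby point can be normalized to a nearby point with $T_1=I$ and the same value: multiply the factors on the side of vertex $1$ on the right by $T_1^{-1}$, and the others by $T_1^\top$. The constraint can therefore be removed. Finally, $H=0$ would force all determinants to have the same sign, whereas $\det T_1>0>\det T_3$. ∎

## B Proof of Lemma 4

Put $w_{ij}=A_{ij}|u_iv_j|$, and write $w(I,J)$, $\rho(I)$, and $\gamma(J)$ for sums over sets. Regularity and Condition ii give

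$$\|\rho\|=O(n),\qquad\|\gamma\|=O(\sqrt{mn}). \tag{7}$$

Call an entry *matched* if $u_iv_j>0$, and *crossed* otherwise. Since $u^\top Av=\sum_i\rho_i=o(mn)$ while $\sum w_{ij}\gtrsim mn$, some observed entry is crossed. The objective is thus positive.

*A cut inequality.* Let $\mathcal R$ and $\mathcal C$ be the rows and columns of one fixed sign. Condition i and the identity $\sum_i\rho_i=\sum_j\gamma_j$ give $\rho(\mathcal R)=\gamma(\mathcal C)$. Take $I\subseteq\mathcal R$ and $J\subseteq\mathcal C$, with complements $I'$ and $J'$ in these sets. Unless $(I,J)$ is $(\emptyset,\emptyset)$ or $(\mathcal R,\mathcal C)$, we claim that

$$D:=\rho(I)-\gamma(J)=\gamma(J')-\rho(I')<2w(I,J'). \tag{8}$$

We may assume that $D\ge0$. Since all margins are positive, $I$ and $J'$ are then nonempty.

For $i\in\mathcal R$, we have $\rho_i=w(i,\mathcal C)-w(i,\mathcal C^c)>0$. Thus $w(i,\mathcal C)\ge\rho_i$ and $w(i,\mathcal C)\gtrsim n$. For a small constant $\eta>0$, the bound $|J|\le\eta n$ therefore implies $2w(i,J')>\rho_i$, and summing over $I$ proves (8). The same argument for columns applies if $|I'|\le\eta m$.

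In the remaining case, Condition iii gives

$$\rho(I)\ge\gamma(J)\gtrsim nm^{1/4},\qquad\gamma(J')\ge\rho(I')\gtrsim n\sqrt m .$$

By (7) and Cauchy–Schwarz, $|I|\gtrsim\sqrt m$ and $|J'|\gtrsim n$. The number of observations in $I\times J'$ is at least

$$p|I||J'|-O\big(\sqrt{n|I||J'|}\big)\gtrsim n|I|,$$

whereas $D\le\rho(I)=O(n\sqrt{|I|})$. This proves (8).

*Local optimality.* Write a nearby point as $(u_ie^{\xi_i},v_je^{-\zeta_j})$, and put $z_{ij}=\xi_i-\zeta_j$. The objective changes by

$$\Delta=\sum_{\rm matched}w_{ij}|e^{z_{ij}}-1|+\sum_{\rm crossed}w_{ij}(e^{z_{ij}}-1).$$

By the definition of the margins, its first-order part is

$$\sum_{\rm matched}w_{ij}|z_{ij}|+\sum_{\rm crossed}w_{ij}z_{ij}=2\sum_{\rm matched}w_{ij}(z_{ij})_+-\sum_i\rho_i\xi_i+\sum_j\gamma_j\zeta_j .$$

Let $I_\tau=\{i\in\mathcal R:\xi_i>\tau\}$ and $J_\tau=\{j\in\mathcal C:\zeta_j>\tau\}$. Since $\rho(\mathcal R)=\gamma(\mathcal C)$, the contribution of one sign class to the right-hand side equals

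$$\int_{\mathbb R}\big[2w(I_\tau,\mathcal C\setminus J_\tau)-\rho(I_\tau)+\gamma(J_\tau)\big]\,d\tau .$$

For each class, take the difference between the largest and smallest of its numbers $\xi_i,\zeta_j$, and let $\omega$ be the sum of these two differences. By (8), the first-order part is at least $c_0\omega$ for some $c_0>0$, which may depend on the instance. On matched entries, $|z_{ij}|\le\omega$. Using $|e^z-1|\ge|z|-z^2$, we obtain

$$\Delta\ge c_0\omega-\omega^2\sum_{i,j}w_{ij}+\sum_{\rm crossed}w_{ij}(e^{z_{ij}}-1-z_{ij}).$$

For small perturbations, this is non-negative. It vanishes only if $\omega=0$ and $z_{ij}=0$ on the observed crossed entries. In that case, all $\xi_i$ and $\zeta_j$ are equal, which is a scaling. ∎

## C Proof of Lemma 5

*Balanced vectors.* Flip the coordinates of $x$ one at a time until reaching $-x$. The sum $\sum_ix_ia_i$ passes to its negative in steps of size at most $2\kappa$. One of the first $m$ vectors on this path therefore has a sum of absolute value at most $\kappa$. Flipping a fixed set of coordinates is a bijection, so at least $2^m/m$ vectors have this property. By Hoeffding's inequality, the second balancedness condition fails for a fraction at most $2e^{-c\epsilon^2m}\le n^{-11}$ of all vectors. Thus at least $2^m/(2m)$ vectors are balanced. Let $\mathcal X$ consist of those satisfying (a)–(d).

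*Property (d).* Every balanced vector has at least $cm$ coordinates of each sign. Fix any $x$ with this last property. Except with probability $O(n^2e^{-c'm})$ over $A$, every $P_j$ is positive, and for all $j\ne k$ some row $i$ has $x_i=-1$, $A_{ij}=1$, and $A_{ik}=0$. The difference $N_j/P_j-N_k/P_k$ is then affine in $a_i$, with slope at least $1/(\kappa m)$. Hence (d) fails with probability $O(n^2m\delta)=O(n^{-2})$.

*Conditioning.* Choose a constant $K$ large enough that

$$g(z)=(1-16z^2)\Big(\frac{\sin Kz}{Kz}\Big)^4$$

has a positive integral. This function lies below the indicator of $(-1/4,1/4)$, and its Fourier transform is supported in $[-4K,4K]$. The uniform law of large numbers, applied to the continuous extension of $(1-\cos\xi a_i)/\xi^2$, shows that with probability tending to one,

$$\sum_i(1-\cos\xi a_i)\gtrsim m\xi^2\qquad(|\xi|\le4K). \tag{9}$$

From now on, condition on such an $a$, and fix a balanced $x$. The columns are independent and identically distributed. With $\tau^2=p(1-p)\|a\|^2$, the pair $(P_j-\mu,N_j-\mu)/\tau$ has bounded sub-Gaussian norm. It converges in law to a pair $(G_1,G_2)$ of independent $N(0,1/2)$ variables.

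*Uniform concentration.* Suppose that $Z_j$ is a fixed function of $(A_{\cdot j},b_j)$ with bounded sub-Gaussian norm. With probability at least $1-n^{-12}$,

$$\sup_{s>0}\Big|\sum_j\big(Z_jy_j(s)-\mathbb E[Z_jy_j(s)]\big)\Big|=O(\sqrt{n\log n})=o(n/\sqrt m). \tag{10}$$

To see this, split $Z_j$ into its positive and negative parts. For each part, the sum and its mean are monotone in $s$. Choose $O(n)$ points so that the mean varies by at most one on each intervening open interval. Apply the sub-Gaussian Hoeffding inequality at these points and to the one-sided limits at the ends of the intervals. Monotonicity gives (10).

*Properties (a)–(c).* Property (a) follows from Hoeffding's inequality, since $\sqrt{m\log n}=\epsilon^2m$. The Gaussian limit gives $\mathbb P(|P_j-N_j|\le3\kappa\epsilon\sqrt m)=o(1)$, and Hoeffding's inequality gives (b). At $s=1\pm\epsilon/\sqrt m$, the variable $sP_j-N_j$ has mean $\pm\Theta(\epsilon\sqrt m)$ and variance $\Theta(m)$. The Berry–Esseen error is $O(m^{-1/2})=o(\epsilon)$, so $\pm\mathbb Ey_j(s)\gtrsim\epsilon$. Now (10) gives (c). Each property fails with probability $O(n^{-11})$.

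*The estimates (4).* For $s\in\mathcal S$, we have $(s-1)P_j=o(\tau)$. Uniform integrability gives

$$\mathbb E\big[y_j(s)(\min\{P_j,N_j\}-\mu)/\tau\big]\to\mathbb E\big[\operatorname{sgn}(G_1-G_2)\min\{G_1,G_2\}\big]=0 .$$

Since $b_j$ is independent of $A$, (10) proves the second estimate.

For the first, put $h=\sum_{k\ne i}A_{kj}u_k$, with $u$ as in (3). Conditioning on $A_{ij}$ gives

$$x_i\,\mathbb E[(A_{ij}-p)y_j(s)]=2p(1-p)\,\mathbb P(h\in\mathcal I),$$

where $\mathcal I$ is a half-open interval with endpoints $0$ and $-u_i$. Its length is at least $1/2$. We bound this probability by the classical Fourier method for local limit theorems [16]. Since $|u_k|=a_k+o(1)$, (9) implies

$$\big|\mathbb Ee^{\mathrm i\xi h}\big|\le\exp\Big(-p(1-p)\sum_{k\ne i}(1-\cos\xi u_k)\Big)\le e^{-cm\xi^2}\qquad(|\xi|\le4K).$$

Also, $h/\tau$ converges in law to $N(0,1)$. Fourier inversion and dominated convergence, after rescaling $\xi$ by $\tau$, give

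$$\mathbb P(h\in\mathcal I)\ge\mathbb E\,g(h+u_i/2)=\frac{1+o(1)}{\tau\sqrt{2\pi}}\int g\ \gtrsim\ m^{-1/2}.$$

Apply (10) with $Z_j=(A_{ij}-p)b_j$, and take a union bound over $i$. Both estimates in (4) hold except with probability $O(n^{-11})$.

*Pairs.* All but a fraction $n^{-11}$ of the $4^m$ pairs satisfy $|\sum_ix_ix_i'a_i^2|\le\epsilon m$. For such a pair of balanced vectors, $(P_j-N_j,P_j'-N_j')/\tau$ converges to two independent standard Gaussians. Hence $\mathbb E[y_j(1)y_j'(1)]=o(1)$, and Hoeffding's inequality gives the estimate of Statement 2, except with probability $O(n^{-11})$.

Markov's inequality, applied to the numbers of exceptional vectors and pairs, now yields all three statements. ∎

## D Proof of Lemma 6

The characteristic function $\chi$ of the uniform law on $[1,\kappa]$ satisfies $|\chi(z)|\le(1+cz^2)^{-1/2}$. For $\xi\in\mathbb R^2$, put $z_j=\xi_1\theta_j+\xi_2\theta_j'$. For large $n$,

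$$\sum_jz_j^2\ge\frac{\|\xi\|^2}2,\qquad\max_jz_j^2\le\frac{3\|\xi\|^2}n .$$

At least $n/12$ indices therefore satisfy $z_j^2\ge\|\xi\|^2/(4n)$. The characteristic function of $(\langle\theta,b\rangle,\langle\theta',b\rangle)$ is bounded in modulus by

$$\Big(1+\frac{c\|\xi\|^2}{4n}\Big)^{-n/24}.$$

This bound decreases with $n$ and is integrable once $n>24$. By the central limit theorem, the pair converges in law to two independent $N(0,\operatorname{Var}(b_1))$ variables. Dominated convergence and Fourier inversion show that its density converges uniformly. Integrating over $[-\delta,\delta]^2$ proves the second assertion. The same argument in one dimension proves the first. ∎
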